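# Pareto-improving retractions in quasi-concave multi-objective optimization: a sharp finite criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\ge2$ continuous semistrictly quasi-concave objectives, one of them strictly quasi-concave, on a compact convex set $X\subset\mathbb R^m$. We determine when $X$ has a retraction onto the Pareto-optimal set that decreases no objective. Let $\rho(x)$ be the set of points at least as good as $x$, let $\rho_k$ be its $k$-fold iterated lower limit, and put $d=\min(m-2,n-3)$. If $d<0$, the retraction always exists. If $d\ge0$, it exists exactly when the Pareto-optimal set is closed and $\rho_d(x)\ne\{x\}$ at every non-optimal point. When $d\ge1$, the order $d$ cannot be lowered, even for concave objectives on a polytope. We also show that the unconditional retraction and fixed point theorems stated by Slavov fail for all $m\ge2$, $n\ge3$.

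## 1. Introduction

This paper asks when every feasible point can be replaced, continuously, by a Pareto-optimal point that is no worse in any objective. We answer with a criterion whose order depends only on the numbers of variables and objectives.

The problem $MOP(X,F)$ is to maximize $F=(f_1,\dots,f_n)$, $n\ge2$, over $X$. We assume throughout:

**(H)** The set $X\subset\mathbb R^m$ is nonempty, compact and convex. Every $f_i:X\to\mathbb R$ is continuous and semistrictly quasi-concave, and one objective $f_\lambda$ is strictly quasi-concave.

The objects of study are the following.

(a) The *Pareto-optimal set* $M=Max(X,F)$ consists of the points $x\in X$ for which no $y\in X$ has $F(y)\ge F(x)$ and $F(y)\neq F(x)$. Its image $F(M)$ is the *Pareto-front set*.

(b) An *improving retraction* is a retraction $r:X\to M$ with $F(r(x))\ge F(x)$ for all $x\in X$.

Peleg [10] proved that the efficient set of a closed convex set is contractible, and that it is a retract of a convex set if it is closed. Luc [8] treated other ordering cones. Benoist [2] and Huy and Yen [7] proved contractibility under (H). These results concern the topology of the Pareto sets, and they do not provide the inequality in (b).

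Slavov [12, Theorem 1] asserted that an improving retraction exists whenever (H) holds with concave objectives, and deduced the fixed point property of $M$. His proof rests on the lower semicontinuity of
$$\rho(x)=\{y\in X\mid F(y)\ge F(x)\}.$$
This property, which is Lemma 5 of [12], can fail, and so can both conclusions. One obstacle goes back to Arrow, Barankin and Blackwell [1]: efficient sets need not be closed. We will see that it is the first in a hierarchy of obstacles.

To describe the hierarchy we use the derived mappings of Brown [4]; see also [11]. Brown proved that a convex-valued mapping from a paracompact space into $\mathbb R^k$ has a continuous selection exactly when its $k$-th derived mapping has nonempty values, and that this order is optimal. His theorem does not settle our problem. The sets $\rho(x)\cap M$ are generally not convex, while $\rho$ itself always has the identity as a selection. Our main tool, Lemma 7, is a homological counterpart of his theorem for nonconvex values. It gives a bound independent of $m$.

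Our aims are to:

(1) characterize, under (H), the existence of an improving retraction;

(2) prove that the order $\min(m-2,n-3)$ of the criterion is optimal whenever it is positive;

(3) correct the fixed point theorem of [12].

## 2. Definitions and general tools

Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and $|\cdot|$ is the Euclidean norm. Homology has integer coefficients. We write $S\setminus y$ for $S\setminus\{y\}$.

A function $f$ is *quasi-concave* if $f(tx+(1-t)y)\ge\min(f(x),f(y))$ for all $x,y$ and $0<t<1$. A quasi-concave function is:

(a) *semistrictly quasi-concave* if the inequality is strict whenever $f(x)\ne f(y)$;

(b) *strictly quasi-concave* if it is strict whenever $x\ne y$.

Concave functions satisfy (a), so (H) includes the setting of [12].

Let $\Phi$ be a point-to-set mapping on a metric space $T$ whose values are closed subsets of a fixed compact Euclidean set. Its *derived mappings* are $\Phi_0=\Phi$ and
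$$\Phi_{k+1}(t)=\{y\in\Phi_k(t)\mid \operatorname{dist}(y,\Phi_k(t'))\to0\text{ as }t'\to t\},$$
where $\operatorname{dist}(y,\emptyset)=\infty$. Derivation is a local operation. It preserves closedness and convexity of values. The mapping $\Phi$ is lower semicontinuous (l.s.c.) at $t$ exactly when $\Phi_1(t)=\Phi(t)$. A continuous selection of $\Phi$ is a selection of every $\Phi_k$.

We use four known results.

**(A)** [9] An l.s.c. mapping from a metric space to nonempty closed convex subsets of $\mathbb R^m$ has a continuous selection.

**(B)** [2], [7] Under (H), the set $Max(X,F)$ is nonempty and contractible. In those papers, properties (a) and (b) are called strict and strong quasiconcavity, respectively.

**(C)** [3] A nonempty compact, contractible, locally contractible subset of $\mathbb R^m$ is a retract of $\mathbb R^m$.

**(D)** (Nerve theorem; [5, Section VII.4] with [6, Proposition 2.21].) If all nonempty finite intersections in an open cover are acyclic, then the space and the nerve have the same homology. The isomorphism comes from two chain maps out of the Mayer–Vietoris double complex, both natural for inclusions of covered spaces. Hence it is natural, and it extends to pairs by the five lemma.

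We also need a vanishing property. If a compact retract $S$ of $\mathbb R^m$ embeds in $\mathbb R^k$, $k\ge1$, then
$$H_s(S,V)=0\quad\text{for all }s>k\text{ and all open }V\subset S.\tag{1}$$
Indeed, by Tietze's theorem the copy of $S$ is a retract of $\mathbb R^k$. So $(S,V)$ is a retract of a pair $(\mathbb R^k,W)$ with $W$ open, and $\tilde H_{s-1}(W)=0$ by [6, Proposition 3.29].

Finally, let $Y\subset\mathbb R^m$ be compact. Let $\mathcal B$ be a base of open sets of $Y$ that is closed under finite intersections. Let $\mathcal S$ be a family of nonempty compact subsets of $Y$ with $Y\in\mathcal S$. We call $(Y,\mathcal B,\mathcal S)$ a *regular system* if:

- every $S\in\mathcal S$ is a retract of $\mathbb R^m$;
- $S\cap N$ is empty or acyclic for all $S\in\mathcal S$ and $N\in\mathcal B$;
- $\mathcal S$ is closed under Hausdorff limits.

For example, $X$ forms a regular system with the traces of open convex sets and the nonempty compact convex subsets of $X$.

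## 3. Main results

**Theorem 1.** *Assume (H) and put $d=\min(m-2,n-3)$.*

*(a) If $d<0$, or if at most one objective fails to be strictly quasi-concave, then $r(x)=\operatorname{Argmax}(f_\lambda,\rho(x))$ is an improving retraction.*

*(b) If $d\ge0$, an improving retraction exists if and only if $M$ is closed and*
$$\rho_d(x)\ne\{x\}\quad\text{for every }x\in X\setminus M.\tag{2}$$

*In particular, if $m\le2$ or $n\le3$, an improving retraction exists if and only if $M$ is closed.*

The proof needs seven lemmas. Note that $\rho$ has closed graph and compact convex values, that $x\in\rho(x)$, and that $y\in\rho(x)$ implies $\rho(y)\subset\rho(x)$.

**Lemma 1.** *For every $x\in X$, the set $\rho(x)\setminus x$ is convex. It is empty exactly when $x\in M$.*

*Proof.* At an interior point of a nondegenerate segment in $\rho(x)$, the value of $f_\lambda$ exceeds $f_\lambda(x)$. So $x$ is an extreme point of $\rho(x)$, and $x\notin M$ if $\rho(x)\ne\{x\}$. The converse is immediate. ∎

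Thus the improving retractions are exactly the continuous selections of
$$P(x)=\rho(x)\cap M.$$

**Lemma 2.** *If $\rho$ is not l.s.c. at $x$, then $x\notin M$, $1\le\dim\rho(x)\le m-1$, and at least two objectives are constant on $\rho(x)$. None of these objectives is strictly quasi-concave.*

*Proof.* If $\rho(x)=\{x\}$, then $\rho$ is l.s.c. at $x$, since $x'\in\rho(x')$ for all $x'$. Hence $\dim\rho(x)\ge1$ and $x\notin M$.

Let $J$ be the set of indices of the objectives constant on $\rho(x)$. None of these objectives is strictly quasi-concave. Let $z$ be in the relative interior of $\rho(x)$. For $i\notin J$, choose $u\in\rho(x)$ with $f_i(u)>f_i(x)$, and write $z=tu+(1-t)u'$ with $u'\in\rho(x)$ and $0<t<1$. Semistrict quasi-concavity gives $f_i(z)>f_i(x)$.

Suppose that $x$ maximizes every $f_j$, $j\in J$, over $X$. Then each such $z$ belongs to $\rho(x')$ for all $x'$ near $x$. These points $z$ are dense in $\rho(x)$, so $\rho$ is l.s.c. at $x$, a contradiction.

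Therefore $f_j(v)>f_j(x)$ for some $j\in J$ and $v\in X$. For small $t>0$, the point $(1-t)z+tv$ is strictly better than $x$ in $f_j$ and in every $f_i$ with $i\notin J$. It lies outside $\rho(x)$, because $f_j$ is constant on $\rho(x)$. Hence $J$ has a second element. Also $z$ is not an interior point of $\rho(x)$ in $\mathbb R^m$, so $\dim\rho(x)\le m-1$. ∎

The next lemma turns local improvements into a global retraction.

**Lemma 3.** *Suppose that $M$ is closed, and that near each point of $X\setminus M$ the mapping $x\mapsto\rho(x)\setminus x$ has a continuous selection. Then an improving retraction exists.*

*Proof.* By Lemma 1, a partition of unity gives such a selection $g$ on all of $X\setminus M$. Put $h(x)=(x+g(x))/2$ off $M$, and $h(x)=x$ on $M$. Then $h(x)\in\rho(x)$ everywhere, and $f_\lambda(h(x))>f_\lambda(x)$ off $M$. The function $h$ is continuous on the open set $X\setminus M$. It is continuous at $y\in M$ because $\rho$ has closed graph and $\rho(y)=\{y\}$.

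For fixed $x$, the vectors $F(h^k(x))$ increase to a limit $v$. Every cluster point $y$ of the orbit satisfies $F(y)=v=F(h(y))$, so $y\in M$. By Lemma 1 there is only one such point. Thus $h^k(x)$ converges to a point $r(x)\in M$, and $r(x)\in\rho(h^k(x))$ for all $k\ge0$.

Let $x_j\to x$. Every cluster point of $r(x_j)$ lies in $\rho(h^k(x))$ for each $k$, hence in $\rho(r(x))=\{r(x)\}$. So $r$ is continuous. ∎

Let $\mathcal C$ be the family of nonempty compact convex sets $C\subset X$ that meet $P(x)$ for every $x\in C$. By Lemma 1, applied to $X$ and to $C$, we have $Max(C,F)=C\cap M$ for $C\in\mathcal C$.

We have $X\in\mathcal C$. Indeed, the unique maximizer $y$ of $f_\lambda$ on $\rho(x)$ satisfies $\rho(y)=\{y\}$, so $y\in P(x)$.

**Lemma 4.** *If $M$ is closed, then $M$ forms a regular system with the sets $N_a=\{y\in M\mid F(y)>a\}$, $a\in\mathbb R^n$, and the family $\mathcal S=\{C\cap M\mid C\in\mathcal C\}$.*

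*Proof.* The sets $N_a$ are closed under finite intersections. For $y\in M$, the compact neighborhoods $M\cap\{F\ge F(y)-\varepsilon\mathbf 1\}$ decrease to $\{y\}$ as $\varepsilon\downarrow0$. So the sets $N_a$ form a base.

Let $S=C\cap M$ with $C\in\mathcal C$. Each nonempty set $C\cap\{F\ge b\}$ belongs to $\mathcal C$, so $S\cap\{F\ge b\}$ is empty or contractible by (B). Hence $S$ is contractible and locally contractible, and (C) applies.

The set $S\cap N_a$ is the increasing union of the sets $S\cap\{F\ge a+\mathbf 1/j\}$, and each of its compact subsets lies in one of them. So it is empty or acyclic.

Finally, let $C_j\cap M\to S_*$ with $C_j\in\mathcal C$. Passing to a subsequence, assume that $C_j$ converges to a compact convex set $C$. Then $S_*\subset C\cap M$. Given $x\in C$, choose $x_j\in C_j$ tending to $x$, and $y_j\in C_j\cap P(x_j)$. A cluster point $y$ of $y_j$ lies in $S_*\cap P(x)$, so $C\in\mathcal C$. If $x\in M$, then $y=x$. Hence $S_*=C\cap M$. ∎

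**Lemma 5.** *If $d\ge0$ and (2) holds, then for all $x\in X$ we have $\rho_k(x)\in\mathcal C$ for $k\le d$, and $P_k(x)=\rho_k(x)\cap M$ for $k\le d+1$.*

*Proof.* Each $\rho_k(x)$ is compact, convex and contains $x$. We first show by induction that $y\in\rho_k(x)$ implies $\rho_k(y)\subset\rho_k(x)$. Let $y\in\rho_{k+1}(x)$, $z\in\rho_{k+1}(y)$ and $x_j\to x$. Choose $y_j\in\rho_k(x_j)$ tending to $y$, and then $z_j\in\rho_k(y_j)\subset\rho_k(x_j)$ tending to $z$. This gives $z\in\rho_{k+1}(x)$.

Let $k\le d$ and $u\in\rho_k(x)$, and let $y$ be the unique maximizer of $f_\lambda$ on $\rho_k(u)$. Every point of $\rho_k(y)$ is also a maximizer, so $\rho_k(y)=\{y\}$. By (2), $y\in M$. Thus $y\in\rho_k(x)\cap P(u)$, and $\rho_k(x)\in\mathcal C$.

Now assume $P_k=\rho_k\cap M$ with $k\le d$. Clearly $P_{k+1}\subset\rho_{k+1}\cap M$. Conversely, let $y\in\rho_{k+1}(x)\cap M$ and $x_j\to x$. Choose $u_j\in\rho_k(x_j)$ tending to $y$, and $y_j\in\rho_k(x_j)\cap P(u_j)$. All cluster points of $y_j$ lie in $\rho(y)=\{y\}$. So $y\in P_{k+1}(x)$. ∎

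The next two lemmas are purely topological.

**Lemma 6.** *Let $S$ be a compact retract of $\mathbb R^m$, let $V\subset S$ be open, and let $0\ne\alpha\in H_q(S,V)$. Then some $y\in S\setminus V$ satisfies one of the following:*

*(I) $H_s(S,S\setminus y)\ne0$ for some $s>q$;*

*(II) $\alpha$ has nonzero image in $H_q(S,S\setminus y)$.*

*Proof.* For closed $Z\subset S$, write $H_s(S|Z)=H_s(S,S\setminus Z)$. Enclose $Z=S\setminus V$ in a box and bisect a longest edge. This gives closed sets with $Z=Z_1\cup Z_2$, and exact sequences
$$H_{s+1}(S|Z_1\cap Z_2)\to H_s(S|Z)\to H_s(S|Z_1)\oplus H_s(S|Z_2).$$
A nonzero class on $Z$ either restricts to a nonzero class on some $Z_i$, or comes from a nonzero class of the next degree on $Z_1\cap Z_2$. Repeat with the new class, its set, and a half-box containing that set.

By (1), the degree never exceeds $m$, so eventually only restrictions occur. The nonempty compact sets obtained decrease to a point $y$. Since singular chains have compact support, $H_s(S|\{y\})$ is the direct limit of the corresponding groups. The limiting class is therefore nonzero. We get (I) if the degree ever increased, and (II) otherwise. ∎

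**Lemma 7.** *Let $(Y,\mathcal B,\mathcal S)$ be a regular system, $T$ a metric space and $d\ge0$ any integer. Let $\Phi:T\rightrightarrows Y$ have closed graph. Suppose that:*

- *$\Phi_k(t)\in\mathcal S$ for all $t\in T$ and $k\le d$;*
- *$\Phi(t)$ embeds in $\mathbb R^d$ whenever $\Phi$ is not l.s.c. at $t$.*

*Then $\Phi_d$ is l.s.c.*

*Proof.* A mapping with closed graph and nonempty values in $Y$ is l.s.c. wherever its value is a singleton. This settles $d=0$, so let $d\ge1$. A failure of lower semicontinuity will produce a cycle whose degree rises each time the order of derivation falls.

*Step 1: nerves and obstructions.* For $S\in\mathcal S$ and open $V\subset Y$, define a simplicial complex $K(S,V)$. Its simplices are the finite nonempty families $\sigma\subset\mathcal B$ such that $\overline N\subset V$ for all $N\in\sigma$, and $S\cap\bigcap\sigma\ne\emptyset$. By (D), its homology is that of $S\cap V$, naturally in $S$ and $V$, and the same holds for pairs. In particular, $K(S,V)$ is acyclic if $S\subset V$.

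Call a chain *carried by $\Phi_k$ near $t$* if, for each of its simplices $\sigma$, some compact set $L_\sigma\subset\bigcap\sigma$ meets $\Phi_k(t')$ for all $t'$ in a neighborhood of $t$. Such a chain is also carried near every point close to $t$. Moreover,
$$\text{for }k<d,\text{ every chain of }K(\Phi_{k+1}(t),Y)\text{ is carried by }\Phi_k\text{ near }t.\tag{3}$$
To see this, take for $L_\sigma$ a small closed ball of $Y$ about a point of $\Phi_{k+1}(t)\cap\bigcap\sigma$.

For $0\le k<d$ and $q\ge1$, a *$(k,q)$-obstruction at $t$* is a pair $(V,z)$ such that:

- $V$ is open in $Y$ and contains $\Phi_{k+1}(t)$;
- $z$ is a reduced $(q-1)$-cycle of $K(Y,V)$ that does not bound there;
- $z$ is carried by $\Phi_k$ near $t$.

Whenever a point $y$ and a radius $\varepsilon$ have been chosen, we write
$$B=\{p\in Y:|p-y|<\varepsilon\},\qquad O=\{p\in Y:|p-y|>\varepsilon\}.$$

*Step 2: the first obstruction.* Suppose that $y\in\Phi_d(t)\setminus\Phi_{d+1}(t)$. Choose $\varepsilon>0$ and $t_j\to t$ with $\Phi_d(t_j)\subset O$. Take $N\in\mathcal B$ with $y\in N$ and $\overline N\subset B$. By (3), the vertex $N$ is carried by $\Phi_{d-1}$ near $t_j$ for large $j$.

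Fix such a $j$, and take $N'\in\mathcal B$ meeting $\Phi_d(t_j)$ with $\overline{N'}\subset O$. The open sets $B$ and $O$ are disjoint. Hence $(B\cup O,[N]-[N'])$ is a $(d-1,1)$-obstruction at $t_j$.

*Step 3: localization.* Let $(V,z)$ be any $(k,q)$-obstruction at a point $t$, and put $S=\Phi_k(t)$. Write $z=\partial c$ in the acyclic complex $K(S,Y)$. The class $\alpha=[c]\in H_q(S,S\cap V)$ does not depend on the choice of $c$. It is nonzero, because $z$ does not bound in $K(S,V)$.

Take $y\in S\setminus V$ from Lemma 6. Since $y\notin\Phi_{k+1}(t)$, there are $\varepsilon>0$ and $t_j\to t$ with
$$S_j:=\Phi_k(t_j)\subset O.$$
Decrease $\varepsilon$ so that the closures of the finitely many vertices of $z$ lie in $O$. After discarding finitely many $j$, the cycle $z$ lies in $K(S,O)$ and in every $K(S_j,O)$. Fix a retraction $R:Y\to S$ and put $D=R^{-1}(y)\cap B$.

*Step 4: if $k\ge1$, there is a $(k-1,s)$-obstruction with $s>q$.*

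In case (I), excision and the acyclicity of $S$ give a class $\gamma\in\tilde H_{s-1}((S\cap B)\setminus y)$ whose image in $\tilde H_{s-1}(S\setminus y)$ is nonzero. Since $R$ maps $B\setminus D$ into $S\setminus y$, the class $\gamma$ remains nonzero in $B\setminus D$. It then remains nonzero in $W=(B\setminus D)\cup O$, which is a disjoint union of two open sets. Represent it by a cycle $w$ of $K(S,W)$. By (3), and because $S_j\subset W$, the pair $(W,w)$ is a $(k-1,s)$-obstruction at $t_j$ for large $j$.

In case (II), put
$$W=Y\setminus\{p\in R^{-1}(y):|p-y|=\varepsilon\}.$$
This open set contains $S$, $B$ and $O$, and $D$ is closed in $W$. By acyclicity, we may choose $c$ in $K(S,W)$, and chains $c_j$ in $K(S_j,O)$ with $\partial c_j=z$. Put $w=c-c_j$, a $q$-cycle of $K(Y,W)$.

The homomorphism
$$H_q(S,S\setminus y)\to H_q(W,W\setminus D)$$
is injective. Indeed, excision identifies it with $H_q(S\cap B,(S\cap B)\setminus y)\to H_q(B,B\setminus D)$. The latter map, followed by $R_*$, is the excision isomorphism onto $H_q(S,S\setminus y)$.

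By (II), the class of $c$ in $H_q(W,W\setminus D)$ is therefore nonzero. It equals the class of $w$, because $O\subset W\setminus D$. So $w$ does not bound in $K(Y,W)$. By (3), both $c$ and $c_j$ are carried by $\Phi_{k-1}$ near $t_j$ for large $j$. Thus $(W,w)$ is a $(k-1,q+1)$-obstruction at $t_j$.

*Step 5: the contradiction.* Steps 2 and 4 give a $(0,q)$-obstruction with $q\ge d$. Apply Step 3 to it. Now $y\in\Phi(t)\setminus\Phi_1(t)$, so $S$ embeds in $\mathbb R^d$. By (1), case (I) is impossible, so (II) holds. Since $S$ is acyclic, $z$ does not bound in $K(S,Y\setminus y)$.

Pass to a subsequence along which $S_j$ converges to some $S_*\in\mathcal S$. The closed graph of $\Phi$ and the inclusions $S_j\subset O$ give $S_*\subset S\setminus y$. The set $S_*$ meets each compact set $L_\sigma$ attached to $z$. Hence $z$ lies in $K(S_*,Y\setminus y)$. This is an acyclic subcomplex of $K(S,Y\setminus y)$, so $z$ bounds there, a contradiction. ∎

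**Proof of Theorem 1.** (a) If $d<0$, then $m=1$ or $n=2$. So in every case listed, Lemma 2 shows that $\rho$ is l.s.c. By Berge's maximum theorem, the unique maximizer of $f_\lambda$ on $\rho(x)$ depends continuously on $x$. As noted before Lemma 4, it lies in $P(x)$. This use of the maximum theorem follows [12].

(b) If $r$ is an improving retraction, then $M=r(X)$ is compact and $r(x)\in\rho_d(x)$. This gives (2).

Conversely, assume that $M$ is closed and (2) holds. Then $P$ has closed graph. We verify the hypothesis of Lemma 3.

*Case $d=n-3$.* By Lemma 5, the values of $P_0,\dots,P_d$ belong to the regular system of Lemma 4. Suppose that $P$ is not l.s.c. at $x$. Since $P_1=\rho_1\cap M$, neither is $\rho$. By Lemma 2, two objectives, say $f_{n-1}$ and $f_n$, are constant on $\rho(x)$. Consider
$$y\mapsto\big(f_i(y)-f_{n-2}(y)\big)_{i=1}^{n-3}.$$
If two points of $P(x)$ have the same image, their objective vectors differ by a multiple of $(1,\dots,1,0,0)$. These vectors are then comparable, so the points coincide by Lemma 1. Thus the compact set $P(x)$ embeds in $\mathbb R^d$.

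By Lemma 7, $P_d$ is l.s.c., and hence so is $x\mapsto\operatorname{conv}P_d(x)$. By (A), the latter mapping has a continuous selection $g$. Lemma 1 gives $g(x)\in\rho(x)\setminus x$ for $x\notin M$.

*Case $d=m-2$.* Fix $x_0\notin M$. By Lemma 1, $x_0\notin\operatorname{conv}P(x_0)$. So there are an affine function $\ell$ and an open neighborhood $T$ of $x_0$ in $X$ such that, for every $x\in T$, we have $\ell(x)<0$ and $\ell>0$ on $P(x)$. Put $L=\{\ell=0\}$ and $\Psi(x)=\rho(x)\cap L$ for $x\in T$.

If $\Gamma$ has closed convex values and $\Gamma_1(x)$ contains points $p^+,p^-$ strictly on opposite sides of $L$, then
$$(\Gamma\cap L)_1(x)=\Gamma_1(x)\cap L.\tag{4}$$
For the nontrivial inclusion, let $y\in\Gamma_1(x)\cap L$ and $x_j\to x$. Choose $y_j,p_j^\pm\in\Gamma(x_j)$ tending to $y,p^\pm$. For large $j$, one of the segments $[y_j,p_j^\pm]$ meets $L$, and the intersection points tend to $y$.

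For $k\le d$, the set $\rho_k(x)$ contains $x$ and, by Lemma 5, a point of $P(x)$. Induction using (4) gives $\Psi_k(x)=\rho_k(x)\cap L\ne\emptyset$ on $T$.

If $\Psi$ is not l.s.c. at $x$, then by (4) neither is $\rho$. Since $x\notin L$, Lemma 2 then gives $\dim\Psi(x)\le m-2$. Lemma 7, applied to the regular system of convex subsets of $X$, shows that $\Psi_d$ is l.s.c. By (A), it has a continuous selection $g$ on $T$, and $g(x)\in\rho(x)\setminus x$.

In both cases Lemma 3 gives an improving retraction. The last assertion of the theorem follows because (2) is automatic for $d=0$, by Lemma 1. ∎

We now show that the criterion is sharp under the original assumptions of [12].

**Theorem 2.** *Let $m\ge2$, $n\ge3$ and $d=\min(m-2,n-3)$. Each of the following occurs for some polytope $X\subset\mathbb R^m$ and $n$ continuous concave objectives, all but two of them strictly concave.*

*(a) The set $M$ is not closed and does not have the fixed point property.*

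*(b) Provided $d\ge1$: the set $M$ is closed and $\rho_{d-1}(x)\ne\{x\}$ for every $x\notin M$, but there is no improving retraction.*

For (b) we encode a selection problem in an optimization problem. The next lemma is a version of Brown's optimality result [4]. We prove it in the form we need.

**Lemma 8.** *For each $d\ge1$ there is a bounded mapping $C:[-3,3]\rightrightarrows\mathbb R^d$, with closed graph and convex values, such that $C(t)=\{0\}$ for $|t|\ge2$, all values of $C_{d-1}$ are nonempty, and $C_d(0)=\emptyset$.*

*Proof.* For $d=1$, let $C(t)$ be $\{0\}$ for $t<0$, $[0,1]$ for $t=0$, and $\{\max(1-t,0)\}$ for $t>0$.

Given $C$ for $d$, choose disjoint nondegenerate closed intervals $I_j\subset(0,1)$ converging to $0$, and affine bijections $\varphi_j:I_j\to[-3,3]$. With $e_j=(-1)^j$, put
$$C^+(t)=\operatorname{conv}\Big(\{(0,e_j)\}\cup\big(j^{-1}C(\varphi_j(t))\times\{-e_j\}\big)\Big),\qquad t\in I_j.$$
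For all other $t$, put $C^+(t)=\{0\}\times[-b(t),b(t)]$, where $b(t)=\max(0,\min(1,2-|t|))$. This mapping has closed graph. It equals $\Sigma=\{0\}\times[-1,1]$ near the endpoints of each $I_j$.

A point of the displayed cone, other than its apex, determines its base point continuously. So on $I_j$ the mapping $C^+_k$ is given by the same formula, with $C_k$ in place of $C$. At every other $t\ne0$ we have $C_k^+(t)=C^+(t)$.

For $k\le d-1$, it follows that $C^+_k(t)\to\Sigma$ as $t\to0$, $t\ne0$. Hence $C_d^+(0)=\Sigma$, and all values of $C^+_d$ are nonempty. However, $C_d^+(\varphi_j^{-1}(0))=\{(0,e_j)\}$, so $C^+_{d+1}(0)=\emptyset$. ∎

**Proof of Theorem 2.** Repeating a strictly concave objective, or regarding $X$ as a subset of a larger space, does not change $\rho$. It is therefore enough to treat $(m,n)=(2,3)$ in (a) and $(m,n)=(d+2,d+3)$ in (b).

(a) On $X=[0,1]\times[1,2]$, take the concave functions
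$$f_1(t,u)=t,\qquad f_2(t,u)=-t^2/u,\qquad f_3(t,u)=-t^2-u^2.$$
For $t>0$, the inequalities $t'\ge t$ and $t'^2/u'\le t^2/2$ force $(t',u')=(t,2)$. So $(t,2)\in M$. The point $p=(0,2)$ is dominated by $(0,1)$, so $M$ is not closed. The continuous function $x\mapsto(|x-p|/2,\,2)$ maps $M$ into itself and has no fixed point.

(b) *Step 1: construction.* Put
$$\Delta=\Big\{c\in\mathbb R^{d+1}\ \Big|\ \sum_i c_i=1,\ c_i\ge\tfrac1{2d+2}\Big\},\qquad X=[0,1]\times\operatorname{conv}(\{0\}\cup\Delta).$$
After affine changes of variables, Lemma 8 gives $C:[0,1]\rightrightarrows\Delta$ with closed graph and convex values, such that $C_{d-1}$ has nonempty values and $C$ has no continuous selection. Define the compact sets
$$G=\{(t,\theta c)\mid t,\theta\in[0,1],\ c\in C(t)\},\qquad Z=\operatorname{conv}\{(t,u,-t^2)\mid(t,u)\in G\}.$$
The sections of $G$ with $t$ fixed are convex. For $x=(t,u)\in X$ and $\varepsilon=1/(8d+8)$, put
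$$f_1(x)=t,\qquad f_2(x)=\max_{(p,s)\in Z}\big(s-3|x-p|\big),\qquad f_{2+i}(x)=u_i-\varepsilon|x|^2\quad(1\le i\le d+1).$$
The function $f_2$ is concave and Lipschitz. Each $f_{2+i}$ is strictly concave. It increases on $X$ in every direction $(0,c)$ with $c\in\Delta$, because $c_i-2\varepsilon\langle u,c\rangle>0$.

Write a maximizer in the definition of $f_2(x)$ as a finite convex combination
$$(p,s)=\sum_l\pi_l\,(\tau_l,u^l,-\tau_l^2),\qquad(\tau_l,u^l)\in G,\quad\pi_l>0,$$
and put $\tau=\sum_l\pi_l\tau_l$. Since $t^2-\tau^2\le2|x-p|$, we have
$$f_2(x)\le-t^2-|x-p|-\sum_l\pi_l(\tau_l-\tau)^2.\tag{5}$$
Thus $f_2(x)\le-t^2$, with equality exactly on $G$. Consequently, for $x\in G$, every point of $\rho(x)$ lies in $G$ and has the same first coordinate as $x$.

For $x=(t,u)\in G$ and $c\in C(t)$, put
$$x^c=x+\tfrac12(1-\|u\|_1)(0,c).$$
Then $x^c\in G\cap\rho(x)$.

*Step 2: $\rho$ is l.s.c. off $G$.* Suppose that this fails at $x=(t,u)\notin G$. By Lemma 2, $\rho(x)\ne\{x\}$, and $f_1,f_2$ are constant on $\rho(x)$. The midpoint of $x$ and another point of $\rho(x)$ strictly improves $f_3,\dots,f_n$. Moving it slightly towards $(t,0)\in G$ keeps it in $\rho(x)$ and increases $f_2$, a contradiction. Since $X\setminus G$ is open in $X$, we get $\rho_k=\rho$ there for all $k$.

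*Step 3: improvements near $G$.* Let $x=(t,u)\in G$ with $\|u\|_1<1$, let $c\in C(t)$, and let $x_j\to x$ in $X$. For each $x_j$ take a representation as in Step 1, suppressing the index $j$ in it. By (5) and the continuity of $f_2$,
$$p\to x,\qquad\sum_l\pi_l(\tau_l-t)^2\to0.\tag{6}$$
Let $c^l$ be the point of $C(\tau_l)$ nearest to $c$, and put
$$v_j=\tfrac12\sum_l\pi_l(1-\|u^l\|_1)(0,c^l).$$
Then $(p+v_j,s)\in Z$ and $\|v_j\|_1\to\frac12(1-\|u\|_1)$. For large $j$, the vector $v_j$ is a positive multiple of a vector in $\{0\}\times\Delta$, and $x_j+v_j\in X$. Testing $f_2(x_j+v_j)$ with $(p+v_j,s)$ shows that $f_2$ does not decrease. Therefore
$$x_j+v_j\in\rho(x_j)\setminus x_j\quad\text{for large }j.$$
In particular, $x\notin\overline M$.

If moreover $c\in C_1(t)$, then the bounded function $\operatorname{dist}(c,C(\cdot))$ tends to $0$ at $t$. By (6), $\sum_l\pi_l|c^l-c|\to0$. In this case $x_j+v_j\to x^c$.

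*Step 4: $M$ is closed.* Let $(t,u)\in G$ with $\|u\|_1=1$, and let $(t,u')\in\rho(t,u)$. Put $\eta=\varepsilon(|u|^2-|u'|^2)$. Then $u_i-u_i'\le\eta$ for all $i$, and $\sum_i(u_i-u'_i)\ge0$. Hence $\eta\ge0$ and
$$\|u-u'\|_1\le2(d+1)\eta\le4(d+1)\varepsilon\|u-u'\|_1=\tfrac12\|u-u'\|_1.$$
So $u'=u$ and $(t,u)\in M$. Together with Step 3, this gives
$$\overline M\cap G=M\cap G=\{(t,u)\in G:\|u\|_1=1\}.\tag{7}$$
If $x\in\overline M\setminus G$, then approaching $x$ from $M$ shows that $\rho_1(x)=\{x\}$. By Step 2, $x\in M$. Thus $M$ is closed.

*Step 5: the test of order $d-1$ is passed.* We show by induction on $k$ that $x^c\in\rho_k(x)$ whenever $x=(t,u)\in G$ and $c\in C_k(t)$. This is clear if $k=0$ or $\|u\|_1=1$.

Let $\|u\|_1<1$, $c\in C_{k+1}(t)$ and $x_j\to x$. It suffices to treat sequences inside $G$ and sequences outside $G$ separately. If $x_j\in G$, with first coordinate $t_j$, choose $c_j\in C_k(t_j)$ tending to $c$. Then $x_j^{c_j}\in\rho_k(x_j)$ tends to $x^c$. If $x_j\notin G$, Steps 2 and 3 give points $x_j+v_j\in\rho_k(x_j)$ tending to $x^c$. This completes the induction.

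Since $C_{d-1}(t)\ne\emptyset$, (7) now gives $\rho_{d-1}(x)\ne\{x\}$ on $G\setminus M$. Outside $G\cup M$, the same follows from Step 2.

*Step 6: there is no improving retraction.* By Step 1 and (7), such a retraction would satisfy $r(t,0)=(t,c(t))$ with $c(t)\in C(t)$. This would give a continuous selection of $C$, which is impossible. ∎

Theorem 2(a) disproves Theorems 1 and 3 of [12]. We close with a corrected fixed point statement. It is a routine consequence of (B) and (C), in the spirit of [10].

**Theorem 3.** *Under (H), $F$ maps $M$ homeomorphically onto $F(M)$. If $M$ is closed, in particular in the cases of Theorem 1(a), then $M$ is a retract of $X$, and both $M$ and $F(M)$ have the fixed point property.*

*Proof.* By Lemma 1, $F$ is injective on $M$. If $x_j,x\in M$ and $F(x_j)\to F(x)$, then every cluster point of $x_j$ lies in $\rho(x)=\{x\}$. So the inverse is continuous. If $M$ is closed, it is a retract of $X$ by Lemma 4. The fixed point property then follows from Brouwer's theorem. ∎

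In the examples of Theorem 2(b), retractions of $X$ onto $M$ therefore exist, but each of them decreases some objective at some point.
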